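# A Short Proof That AdaBoost$^*_\nu$ Maximizes the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost$^*_\nu$ builds a convex combination of base hypotheses without being told the maximum achievable margin $\rho^*$. Rätsch and Warmuth (2005) showed that on $N$ examples it reaches margin $\rho^*-\nu$ within $\frac{2\ln N}{\nu^2}$ iterations. Their proof rests on a product bound for the margin error, an estimate of the normalization constants, and Pinsker's inequality.

We give a short proof that needs none of these as a prerequisite. We rescale the example weights so that their sum never grows and the logarithm of each weight is a sum of integrals. For an example of small margin, each integral exceeds the area of a triangle with legs $\nu$. Such an example would eventually outweigh the whole sample. The proof covers real-valued hypotheses, negative margins and infinite hypothesis sets, with the original constant.

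## 1. Introduction

A boosting algorithm repeatedly asks a weak learner for a base hypothesis, adds it to a weighted vote, and shifts weight to the examples on which it does badly. The standard example is AdaBoost (Freund and Schapire, 1997). Generalization bounds for the vote improve with its margins on the training set (Schapire et al., 1998), but AdaBoost need not maximize the smallest margin (Rudin et al., 2004). Arc-GV (Breiman, 1999) does so in the limit. Rätsch and Warmuth (2005) introduced AdaBoost$^*_\nu$, and their main result (their Theorem 6) says that it comes within $\nu$ of the optimum after $\frac{2\ln N}{\nu^2}$ iterations.

Later work gave margin guarantees by entropy projections (Warmuth et al., 2006), the smooth margin (Rudin et al., 2007), Fenchel duality (Shalev-Shwartz and Singer, 2010), shrinkage (Telgarsky, 2013) and mirror descent (Freund et al., 2013). These analyses are aimed at other updates or step sizes. For AdaBoost$^*_\nu$ itself, with real-valued hypotheses, the simplest earlier proof we know is the original one. It quotes two lemmas from other papers and uses Pinsker's inequality without proof.

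In this paper we prove the theorem from the convexity of the exponential function and the inequality $1-z^2\le 1$. The coefficient that the algorithm gives to a hypothesis is the integral of $1/(1-z^2)$ from the current margin estimate to the current edge. We write the whole weight update as one integral over this interval. This removes the normalization constants from the analysis and reduces the final estimate to a comparison of integrands.

The argument belongs to the usual family of exponential weight proofs. Its closest relatives are the original proof, an integral recursion of Rudin et al. (2007), and the self-normalizing update of Nock and Nielsen (2007).

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the proof and some consequences. Section 5 explains what is saved and what is borrowed from earlier work.

## 2. Preliminaries and Basic Notation

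We are given examples $(\mathbf x_n,y_n)$, $n=1,\dots,N$, with $y_n\in\{-1,+1\}$, and a set $\mathcal H$ of base hypotheses with values in $[-1,1]$. The set $\mathcal H$ may be infinite.

The *edge* of $h\in\mathcal H$ under a distribution $\mathbf d$ on the examples is $\sum_n d_ny_nh(\mathbf x_n)$. For a finite convex combination $f$ of base hypotheses, the *margin of example $n$* is $y_nf(\mathbf x_n)$, and the *margin of $f$* is the least of these $N$ numbers. The supremum of the margins of all such $f$ is denoted by $\rho^*\in[-1,1]$.

## 3. AdaBoost$_\rho$ and AdaBoost$^*_\nu$

Both algorithms are instances of the following scheme of Rätsch and Warmuth (2005).

**Algorithm 1: AdaBoost$_{\{\rho_t\}}$**

1. **Input:** the examples and a number of iterations $T\ge1$.
2. **Initialize:** $\mathbf d^1$ is uniform.
3. **For** $t=1,\dots,T$:
   - (a) Get $h_t\in\mathcal H$ from the weak learner. Put $u^t_n=y_nh_t(\mathbf x_n)$ and $\gamma_t=\sum_n d^t_nu^t_n$.
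   - (b) If $|\gamma_t|=1$, stop and output $f=h_t$.
   - (c) Choose $\rho_t$ and put $\alpha_t=\frac12\ln\frac{1+\gamma_t}{1-\gamma_t}-\frac12\ln\frac{1+\rho_t}{1-\rho_t}$.
   - (d) Let $\mathbf d^{t+1}$ be the distribution with $d^{t+1}_n\propto d^t_n\exp(-\alpha_tu^t_n)$.
4. **Output:** $f=\sum_t\alpha_th_t\big/\sum_t\alpha_t$.

AdaBoost$_\rho$ uses a constant $\rho_t=\rho$. AdaBoost$^*_\nu$ has a precision parameter $\nu>0$ and uses
$$\rho_t=\min_{r\le t}\gamma_r-\nu .$$

The case of a $\pm1$-valued hypothesis suggests how to analyze the scheme. There, step (d) multiplies the weight of a correctly classified example by $\frac{1+\rho_t}{1+\gamma_t}$, and that of a misclassified example by $\frac{1-\rho_t}{1-\gamma_t}$. For real-valued hypotheses we will interpolate geometrically between these two factors and not renormalize.

## 4. Detailed Analysis

We first prove one inequality for the general scheme and then deduce the main theorem. Sections 4.1 and 4.2 together are the entire proof.

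### 4.1 No Example Outweighs the Sample

**Lemma 1** *Suppose that $-1<\rho_t<\gamma_t<1$ for $t=1,\dots,T$. Then the margin $\mu=y_nf(\mathbf x_n)$ of any example satisfies*
$$\sum_{t=1}^T g_t(\mu)\le\ln N,\qquad\text{where}\quad g_t(u):=\int_{\rho_t}^{\gamma_t}\frac{z-u}{1-z^2}\,dz. \tag{1}$$

**Proof** The function $g_t$ is affine with slope $-\int_{\rho_t}^{\gamma_t}\frac{dz}{1-z^2}=-\alpha_t<0$. Give every example the initial weight $1$, and in iteration $t$ multiply the weight of example $n$ by $e^{g_t(u^t_n)}$. This is step (d) up to a factor independent of $n$, so the weights entering iteration $t$ are proportional to $\mathbf d^t$.

At $u=\pm1$ the integrand is $\mp1/(1\pm z)$, which gives $e^{g_t(\pm1)}=\frac{1\pm\rho_t}{1\pm\gamma_t}$. By convexity, for $u\in[-1,1]$,
$$e^{g_t(u)}\le\frac{1+u}{2}\cdot\frac{1+\rho_t}{1+\gamma_t}+\frac{1-u}{2}\cdot\frac{1-\rho_t}{1-\gamma_t}. \tag{2}$$
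The right side is affine in $u$ and equals $1$ at $u=\gamma_t=\sum_nd^t_nu^t_n$. Hence $\sum_nd^t_ne^{g_t(u^t_n)}\le1$, which says that the total weight never grows.

The final weight of example $n$ is therefore at most $N$, that is, $\sum_tg_t(u^t_n)\le\ln N$. Replacing every $u^t_n$ by $\mu$ changes this sum by $\sum_t\alpha_t(u^t_n-\mu)$, which is zero by the definition of $f$. ∎

### 4.2 Convergence of AdaBoost$^*_\nu$

**Theorem 2 (Rätsch and Warmuth, 2005, Theorem 6)** *Suppose that $\gamma_t\ge\rho^*$ in every iteration and that $T\ge\frac{2\ln N}{\nu^2}$. Then the output of AdaBoost$^*_\nu$ has margin at least $\rho^*-\nu$.*

**Proof** We may assume $\rho^*-\nu>-1$, since no margin is below $-1$. If the algorithm stops in step (b), then $\gamma_t=1$, and $h_t$ has margin $1$ because all $d^t_n$ are positive. Otherwise Lemma 1 applies, because the choice of $\rho_t$ gives
$$\rho^*-\nu\le\rho_t\le\gamma_t-\nu .$$
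If some example had margin $\mu<\rho^*-\nu$, then for every $t$ we would have $\mu<\rho_t$ and
$$g_t(\mu)=\int_{\rho_t}^{\gamma_t}\frac{z-\mu}{1-z^2}\,dz\;>\;\int_{\rho_t}^{\rho_t+\nu}(z-\rho_t)\,dz=\frac{\nu^2}{2}. \tag{3}$$
Summing gives $\sum_tg_t(\mu)>T\nu^2/2\ge\ln N$, contrary to (1). ∎

The proof uses $\rho^*$ only as a lower bound on the edges. Its sign is irrelevant, and neither the minimax theorem nor any assumption on the size of $\mathcal H$ is needed.

### 4.3 Large Margins and AdaBoost$_\rho$

The same integral also gives Corollaries 4 and 5 of Rätsch and Warmuth (2005). Throughout this subsection we leave aside runs that stop in step (b).

**Corollary 3** *Suppose that $0\le\rho\le\rho_t\le\gamma_t-\nu$ for all $t$ and that $T\ge\frac{2(1-\rho^2)\ln N}{\nu^2}$. Then the output of Algorithm 1 has margin at least $\rho$.*

**Proof** On the range of integration, $1-z^2\le1-\rho^2$. For $\mu<\rho$, the estimate (3) thus improves to $g_t(\mu)>\frac{\nu^2}{2(1-\rho^2)}$. Summing contradicts (1). ∎

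When all edges are at least $\rho^*$, this applies to AdaBoost$_\rho$ with $0\le\rho\le\rho^*-\nu$, and to AdaBoost$^*_\nu$ with $\rho=\rho^*-\nu\ge0$.

**Corollary 4** *Suppose that all edges of AdaBoost$_\rho$ are at least $\gamma$, where $-1<\rho<\gamma<1$. Then its margin after $T$ iterations is at least $c-\frac{\ln N}{T(\gamma-\rho)}$, where*
$$c=\frac{\ln(1-\rho^2)-\ln(1-\gamma^2)}{\ln\frac{1+\gamma}{1-\gamma}-\ln\frac{1+\rho}{1-\rho}} .$$

**Proof** The number $c$ is the mean of $z$ over $[\rho,\gamma]$ under the density proportional to $1/(1-z^2)$. Hence $c\le\gamma$ and $g_t(c)=\int_\gamma^{\gamma_t}\frac{z-c}{1-z^2}\,dz\ge0$. Since $g_t(\mu)=g_t(c)+\alpha_t(c-\mu)$, Lemma 1 gives $(c-\mu)\sum_t\alpha_t\le\ln N$. Finally, $\alpha_t\ge\gamma_t-\rho\ge\gamma-\rho$. ∎

## 5. Comparison with Earlier Proofs

### 5.1 The Original Proof

Written out in full, the proof of Rätsch and Warmuth (2005) has four stages. Below, $Z_t$ is the normalization constant of step (d), and $\Delta_2(a,b)$ is the relative entropy between the distributions on $\{\pm1\}$ with means $a$ and $b$.

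| Original proof | Present proof |
|---|---|
| Bound the fraction of examples with margin at most $\rho$ by $\prod_tZ_te^{\rho\alpha_t}$ (their Lemma 2, after Schapire and Singer, 1999). | One weight is at most the total. |
| Bound $Z_t$, substitute $\alpha_t$ and collect the logarithms (their Lemma 3, from Rätsch et al., 2001). | The chord (2) equals $1$ at the edge, and $Z_t$ never appears. |
| Rewrite the bound in terms of $\alpha_t$, replace $\rho$ by $\rho_t$, and regroup to obtain $\Delta_2(\rho_t,\gamma_t)$. | No separate step. |
| Apply Pinsker's inequality (their inequality (6), stated without proof). | Compare the integrands in (3). |

Both proofs control the same quantity. Evaluating the integral gives $g_t(u)=\Delta_2(u,\gamma_t)-\Delta_2(u,\rho_t)$, so $-g_t(\rho)$ is the exponent in their Lemma 3. The saving comes from building this quantity into the weights and leaving it as an integral. Its slope, its values at $\pm1$ and its lower bound can then each be read off directly.

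### 5.2 Related Arguments

Several ingredients have appeared before.

- For $\pm1$-valued hypotheses, Rudin et al. (2007, equation (4.2)) express $-\ln Z_t$ as an integral of $\tanh$, in order to track the smooth margin. After a change of variable, their integral is $g_t(0)$.
- For $\rho_t=0$, the right side of (2) is $(1-\gamma_tu)/(1-\gamma_t^2)$. Nock and Nielsen (2007) take this factor as the update of a different boosting algorithm and derive margin bounds for it.
- At $\mu=\rho_t$, the comparison of integrands in (3) is the textbook integral proof of the binary Pinsker inequality (see, e.g., Polyanskiy and Wu, 2025). Applying it at the actual margin $\mu$ also takes care of the changing estimate $\rho_t$.

Two other well-known routes do not directly give Theorem 2. The projection argument of Warmuth et al. (2006) concerns exact relative entropy projections. Step (d) is the projection onto the constraint that $h_t$ have edge at most $\rho_t$ when $h_t$ is $\pm1$-valued, but not in general.

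The mirror descent analysis of Freund et al. (2013) bounds the gap to $\rho^*$ by $(\ln N+\frac12\sum_t\alpha_t^2)/\sum_t\alpha_t$. This suffices for the constant step $\alpha_t=\nu$, but AdaBoost$^*_\nu$ takes longer steps. If $\rho^*-\nu\ge1/\sqrt2$, then every $\alpha_t$ exceeds $2\nu$, and that bound stays above $\nu$ for all $T$.

## 6. Conclusion

The iteration bound for AdaBoost$^*_\nu$ follows from two facts about suitably scaled weights. Their sum never exceeds $N$, and an example with margin below $\rho^*-\nu$ would finish with weight above $e^{T\nu^2/2}$. Both facts come from one integral, which also gives the sharper bound for large margins and the lower bound on the asymptotic margin of AdaBoost$_\rho$.
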